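# The generalized forward-backward splitting operator without the range condition: Exact relaxation thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory of generalized forward-backward splitting (G-FBS) in a degenerate metric $Q$ requires the cocoercive operator to take its values in $\operatorname{ran}Q$. In this paper, we determine when nonincreasing, nonsummable relaxation parameters $\gamma_k$ can replace this requirement. If the set-valued operator is a subdifferential, weak convergence in $\operatorname{ran}Q$ holds whenever $\sum_k\gamma_k/\log^2(k+2)<\infty$. For every nonzero metric with infinite-dimensional kernel, this condition is also necessary. If the cocoercive operator is a gradient, the exact condition is $\sum_k\gamma_k^2<\infty$. If neither structure is assumed, no such relaxation guarantees convergence.

## 1. Introduction

### 1.1. Forward-backward splitting in a degenerate metric

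Consider the inclusion $0\in(A+B)x^\star$ in a real Hilbert space $\mathcal H$, where $A$ is maximally monotone and $B$ is cocoercive. For a positive semidefinite metric $Q$, Xue [1] studies the G-FBS operator $\mathcal T=(A+Q)^{-1}(Q-B)$. Its Krasnosel'skiĭ–Mann iteration reads
$$
0\in As^k+Bx^k+Q(s^k-x^k),\qquad x^{k+1}=x^k+\gamma_k(s^k-x^k).\tag{1.1}
$$
The central conclusion of [1], for constant $\gamma_k$, is *weak convergence in $\operatorname{ran}Q$*:
$$
Qx^k\rightharpoonup Qx^\star\quad\text{for some }x^\star\in\operatorname{zer}(A+B).\tag{1.2}
$$
It is obtained under the *range condition* $\operatorname{ran}B\subseteq\operatorname{ran}Q$, which [1] regards as essential. The degenerate proximal point theory of [2, 3] has $B=0$. The recent accelerated scheme of [4] also keeps the input of the backward step in the range of the metric.

Without the range condition, (1.1) takes conditional gradient steps along $\ker Q$, as in the cost approximation framework of [5]. The operator $\mathcal T$ may then have no continuous selection, and the nonexpansive analysis is unavailable.

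The extreme case, where $Q=0$ and $A$ is a normal cone, is generalized fictitious play [6]. For monotone $C^1$ operators on compact convex subsets of $\mathbb R^n$, Hough [7] recently proved that vanishing nonsummable steps make every cluster point a solution. Rates under additional hypotheses appear in [7, 8]. These results do not address (1.2), which is void for $Q=0$. The iterates themselves can fail to converge in that case, even for a gradient [9].

We therefore ask: *if $B$ is allowed to act on $\ker Q$, which relaxation parameters preserve (1.2)?* We are not aware of an earlier treatment of this question. Table 1.1 gives the answer.

**Table 1.1.** Exact conditions for (1.2) to hold throughout each class, under Assumptions 1 and 2 below. Sufficiency holds for every $Q$. Necessity holds for each fixed $Q\ne0$ with $\dim\ker Q=\infty$.

| | $B$ a cocoercive gradient | $B$ cocoercive |
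|---|---|---|
| $A=\partial g$ | $\sum\gamma_k^2<\infty$ | $\sum\gamma_k/\log^2(k+2)<\infty$ |
| $A$ maximally monotone | $\sum\gamma_k^2<\infty$ | no sequence works |

### 1.2. Contributions

- Our main result is the upper right entry (Theorems 3.4 and 4.4). It admits $\gamma_k=1/(k+2)$ and excludes $\gamma_k=(k+2)^{-\theta}$ for every $\theta\in\,]0,1[$. In particular, square summability is insufficient.
- The remaining entries follow from Theorems 3.1 and 4.2 and Proposition 4.5.
- The convergence results need neither a closed range of $Q$ nor any relation between $Q$ and the cocoercivity constant. The counterexamples of Theorems 4.2 and 4.4 have a linear $B$, and each of their subproblems has a unique solution.

Several tools come from elsewhere. Lemma 3.3 uses Fukushima's regularized gap [10]. The unregularized gap is a known Lyapunov function for best response dynamics [11]. Filtering a subgradient inequality and estimating the result in frequency is the idea behind the Zames–Falb multipliers [12]. Lemma 4.3 uses the Rademacher–Menshov dyadic decomposition, familiar from the study of triangular matrices [13].

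### 1.3. Notations and definitions

Our terminology follows [14]. We write $\|x\|_Q^2=\langle Qx|x\rangle$, and $N_\Omega$ denotes the normal cone operator of $\Omega$. The notation $A=\partial g$ presumes that $g$ is proper, lower semicontinuous and convex. The operator $B$ is $\beta^{-1}$-cocoercive if
$$\beta\langle Bx-Bx'|x-x'\rangle\ge\|Bx-Bx'\|^2\quad\text{for all }x,x'.$$
An *orbit* is any sequence satisfying (1.1) with $x^0\in\operatorname{dom}A$. The letter $c$ denotes absolute constants, which may change from line to line.

## 2. The G-FBS operator without the range condition

### 2.1. Assumptions and basic results

**Assumption 1 (Operators).**

(i) $A$ is maximally monotone, and $B:\mathcal H\to\mathcal H$ is $\beta^{-1}$-cocoercive with $\beta>0$.

(ii) $Q$ is linear, bounded, self-adjoint and positive semidefinite.

(iii) $Z:=\operatorname{zer}(A+B)\neq\emptyset$.

(iv) There is $\kappa$ such that $\|x\|\le\kappa(1+\|x\|_Q)$ on $\operatorname{dom}A$.

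**Assumption 2 (Relaxation).** The sequence $\gamma_k\in\,]0,1[$ is nonincreasing, and $\sum_k\gamma_k=\infty$.

**Remark 1.** Item (iv) is the usual boundedness requirement of conditional gradient methods, imposed only where the metric gives no control. It holds if $\operatorname{ran}Q$ is closed and the projection of $\operatorname{dom}A$ onto $\ker Q$ is bounded. If $\operatorname{dom}A$ is bounded, both (iii) and (iv) are automatic, since a maximally monotone operator with bounded domain is surjective [14, Chapter 21].

Both assumptions are in force throughout Sects. 2 and 3, where we use the following normalization. Dividing $A,B,Q$ by a common constant, we take $\beta=1$ and $\|Q\|\le1$. We translate a point of $Z$ to the origin and replace $(A,B)$ by $(A+B0,\,B-B0)$. Then $B0=0$ and $0\in A0$.

Every $z\in Z$ now satisfies $\|Bz\|^2\le\langle Bz|z\rangle\le0$. Hence $Z=\operatorname{zer}A\cap\operatorname{zer}B$. If $A=\partial g$ or $B=\nabla f$, we may take $g\ge g(0)=0$ or $f\ge f(0)=0$, respectively.

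Given an orbit, set
$$
v^k=s^k-x^k,\qquad y^k=Bx^k,\qquad u^k=-y^k-Qv^k\in As^k,\qquad R_q=\max_{k\le q}\max\{\|x^k\|,\|s^k\|\}.
$$
For $z\in Z$, define
$$
D_k(z)=\langle y^k|x^k-z\rangle+\langle u^k|s^k-z\rangle .
$$
Then $D_k(z)\ge\|y^k\|^2$. If $A=\partial g$, we even have $D_k(z)\ge\|y^k\|^2+g(s^k)$.

**Fact 1.** *The following hold.*

(i) *$A+Q$ is surjective, so orbits exist.*

(ii) *Suppose that for each $\eta>0$ there is $C_\eta$ such that $\|x^q\|_Q^2\le C_\eta+\eta R_q^2$ for all large $q$. Then $\sup_qR_q<\infty$.*

(iii) *$\|v^k-v^q\|_Q^2\le12R_q\|x^k-x^q\|$ for $k\le q$.*

(iv) *For $z\in Z$ and $p<q$,*
$$
\tfrac12\|x^q-z\|_Q^2+\sum_{k=p}^{q-1}\gamma_kD_k(z)\le\tfrac12\|x^p-z\|_Q^2+\sum_{k=p}^{q-1}\gamma_k\langle u^k|v^k\rangle+2R_q^2\sum_{k=p}^{q-1}\gamma_k^2 .
$$

*Proof.* (i) If $a\in(A+Q)s$, monotonicity gives $\|s\|_Q^2\le\|a\|\|s\|$. By Assumption 1-(iv),
$$\|s\|\le\sqrt2\kappa+2\kappa^2\|a\|.\tag{2.1}$$
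The operator $A+Q$ is maximally monotone. Such an operator is surjective when its inverse is locally bounded everywhere [14, Chapter 21].

(ii) The closure of $\operatorname{dom}A$ is convex [14, Chapter 21], so Assumption 1-(iv) applies to every $x^k$. Together with (2.1) for $a=(Q-B)x^k$, this gives
$$R_q^2\le K\Big(1+\max_{k\le q}\|x^k\|_Q^2\Big),$$
where $K$ depends only on $\kappa$. Take $\eta=1/(2K)$.

(iii) Monotonicity of $A$ gives
$$\|s^k-s^q\|_Q^2\le\langle(Q-B)x^k-(Q-B)x^q|s^k-s^q\rangle\le4R_q\|x^k-x^q\|.$$
Combine this with $\|x^k-x^q\|_Q^2\le2R_q\|x^k-x^q\|$.

(iv) Expand $\frac12\|x^k-z+\gamma_kv^k\|_Q^2$, use $\langle Qv^k|x^k-z\rangle=\langle u^k|v^k\rangle-D_k(z)$, and sum. ∎

**Fact 2.** *Let $\{\phi_k\}$ be a real sequence.*

(i) *If $\phi_{k+1}\le(1-\gamma_k)\phi_k+\epsilon_k$ with $\epsilon_k\geq0$ summable, then $\limsup_k\phi_k\le0$.*

(ii) *If $\phi_k\ge0$, $\sum\gamma_k\phi_k<\infty$ and $|\phi_{k+1}-\phi_k|=O(\gamma_k)$, then $\phi_k\to0$.*

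*Proof.* For (i), iterate to get $\phi_q\le\phi_p\prod_{k=p}^{q-1}(1-\gamma_k)+\sum_{k\ge p}\epsilon_k$. Let $q$, and then $p$, tend to infinity. Item (ii) is [15, Proposition 2]. ∎

### 2.2. An Opial-type criterion

**Lemma 2.1.** *Suppose that $\sup_qR_q<\infty$, that $\sum_k\gamma_kD_k(z)<\infty$ for every $z\in Z$, and that all weak cluster points of $\{x^k\}$ lie in $\operatorname{zer}A$. Then $y^k\to0$, all weak cluster points lie in $Z$, and (1.2) holds.*

*Proof.* Fact 2-(ii), applied to $\|y^k\|^2$, gives $y^k\to0$. Along a subsequence converging weakly to $z$,
$$\|Bz-y^k\|^2\le\langle Bz-y^k|z-x^k\rangle\to0.$$
Thus $Bz=0$ and $z\in Z$.

For two cluster points $z,z'$, we have
$$\langle Q(x^{k+1}-x^k)|z-z'\rangle=\gamma_k\big(D_k(z)-D_k(z')\big).$$
The right side is summable, so $\langle Qx^k|z-z'\rangle$ converges. Evaluating the limit along the two subsequences gives $\|z-z'\|_Q=0$, and hence $Qz=Qz'$. Boundedness now yields (1.2). ∎

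## 3. Weak convergence in $\operatorname{ran}Q$

By Fact 1-(iv), the task is to bound $\sum_k\gamma_k\langle u^k|v^k\rangle$ from above.

### 3.1. The gradient case

**Theorem 3.1.** *Let $B=\nabla f$ and $\sum_k\gamma_k^2<\infty$. Then every orbit is bounded, its weak cluster points lie in $Z$, and there is $x^\star\in Z$ with $Qx^k\rightharpoonup Qx^\star$ and $Bx^k\to Bx^\star$.*

*Proof.* The descent lemma gives $f(x^{k+1})\le f(x^k)+\gamma_k\langle y^k|v^k\rangle+2\gamma_k^2R_k^2$. Also, $\langle u^k+y^k|v^k\rangle=-\|v^k\|_Q^2$. Hence Fact 1-(iv) yields
$$
\tfrac12\|x^q-z\|_Q^2+\sum_{k=p}^{q-1}\gamma_k\big(D_k(z)+\|v^k\|_Q^2\big)\le\tfrac12\|x^p-z\|_Q^2+f(x^p)+4R_q^2\sum_{k\ge p}\gamma_k^2.
$$
Taking $z=0$ and $p$ large, we obtain $\sup_q R_q<\infty$ from Fact 1-(ii). The same inequality then shows that $\sum\gamma_kD_k(z)$ and $\sum\gamma_k\|u^k\|^2$ are finite.

Let $a^*\in Aa$ and $\epsilon>0$. By monotonicity and boundedness,
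$$\langle a^*|s^k-a\rangle\le\langle u^k|s^k-a\rangle\le\epsilon+C_\epsilon\|u^k\|^2.$$
Fact 2-(i) therefore applies to $\phi_k=\langle a^*|x^k-a\rangle-\epsilon$. Every weak cluster point $z$ thus satisfies $\langle a^*|a-z\rangle\ge0$. Maximality gives $0\in Az$, and Lemma 2.1 concludes the proof. ∎

### 3.2. A substitute for the descent lemma

A general cocoercive operator has no potential. We work instead with exponential averages of the orbit on many time scales. For a bounded piecewise continuous curve $\psi$ on $[0,T]$ and $\lambda>0$, define
$$
\psi_\lambda(t)=\int_0^\infty\lambda e^{-\lambda\tau}\psi\big(\max\{t-\tau,0\}\big)\,d\tau .
$$
Then $\dot\psi_\lambda=\lambda(\psi-\psi_\lambda)$ almost everywhere, and $\psi_\lambda(0)=\psi(0)$. For $\Lambda\ge1$, we shall average over $\lambda=e^r$ with the probability density
$$\mu(r)=\frac{2(\Lambda-r)}{\Lambda^2},\qquad r\in[0,\Lambda].$$

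**Lemma 3.2 (Filter inequality).** *Let $x:[0,T]\to\mathcal H$ be Lipschitz, and put $y=B\circ x$. Then*
$$
\int_0^\Lambda\mu(r)\int_0^T\langle\dot y_{e^r}|\dot x\rangle\,dt\,dr\ \ge\ -\frac{32}{\Lambda^2}\int_0^T\|\dot x\|^2dt .
$$

*Proof.* Extend $x$ and $y$ by constants on both sides of $[0,T]$. Let $X,Y$ be the unitary Fourier transforms of $\dot x,\dot y$, with values in the complexification of $\mathcal H$. By Plancherel's theorem, the left side equals
$$\operatorname{Re}\int_{\mathbb R}(P-\mathrm iS)\langle Y|X\rangle\,d\omega,\tag{3.1}$$
where
$$
P(\omega)=\int_0^\Lambda\frac{e^{2r}\mu(r)}{e^{2r}+\omega^2}\,dr,\qquad S(\omega)=\int_0^\Lambda\frac{\omega e^{r}\mu(r)}{e^{2r}+\omega^2}\,dr .
$$

Apply cocoercivity to $x(t)$ and $x(t-\tau)$, and integrate over $t\in\mathbb R$. This gives
$$
\int_{\mathbb R}\frac{1-\cos\omega\tau}{\omega^2}\big(\operatorname{Re}\langle Y|X\rangle-\|Y\|^2\big)\,d\omega\ge0\qquad(\tau>0).
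$$
Since
$$\int_0^\infty\lambda^3e^{-\lambda\tau}\,\frac{1-\cos\omega\tau}{\omega^2}\,d\tau=\frac{\lambda^2}{\lambda^2+\omega^2},$$
the same inequality holds with the weight $P(\omega)$. Consequently, (3.1) is at least
$$
\int_{\mathbb R}\big(P\|Y\|^2-|S|\|X\|\|Y\|\big)d\omega\ \ge\ -\int_{\mathbb R}\frac{S^2}{4P}\|X\|^2d\omega .
$$
It remains to show that $S^2/P\le128/\Lambda^2$. Write $|\omega|=e^\rho$, so that $|S|\le\int_0^\Lambda\mu(r)e^{-|r-\rho|}dr$.

If $\rho\le\Lambda-1$, put $d=\Lambda-\max\{\rho,0\}\ge1$. Then $\Lambda-r\le d+|r-\rho|$ on $[0,\Lambda]$, and
$$
|S|\le\frac{2(2d+2)}{\Lambda^2}\le\frac{8d}{\Lambda^2},\qquad P\ge\frac12\int_{\Lambda-d}^\Lambda\mu(r)\,dr=\frac{d^2}{2\Lambda^2}.
$$
If $\rho>\Lambda-1$, put $a=e^{\Lambda-\rho}<e$. Substituting $\sigma=\Lambda-r$, we find
$$
|S|\le\frac{2a}{\Lambda^2},\qquad P\ge\frac{2a^2}{(1+e^2)\Lambda^2}\int_0^1\sigma e^{-2\sigma}d\sigma\ge\frac{a^2}{32\Lambda^2}.
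$$
The required bound follows in both cases. ∎

Now let $A=\partial g$, and define
$$V_k=\langle u^k|v^k\rangle-g(s^k)+\tfrac12\|v^k\|_Q^2 .$$
The quantity $V_k+g(x^k)$ is the regularized gap in the metric $Q$. It is nonnegative because $u^k\in\partial g(s^k)$.

**Lemma 3.3 (Approximate descent).** *Let $A=\partial g$, $p<q$, $\Lambda\ge1$ and $\gamma_p\le e^{-2\Lambda}$. Then*
$$
\Delta:=V_q-V_p+\sum_{k=p}^{q-1}\gamma_k\langle u^k|v^k\rangle\ \le\ cR_q^2\Big(\frac1\Lambda+\frac1{\Lambda^2}\sum_{k=p}^{q-1}\gamma_k\Big).
$$

*Proof.* Write $R=R_q$.

*Step 1: interpolation.* Let $t_p=0$, $t_{k+1}=t_k+\gamma_k$ and $T=t_q$. On $[t_k,t_{k+1}[$, set
$$x(t)=x^k+(t-t_k)v^k,\qquad v(t)=v^k,\qquad y=Bx,\qquad w=-y-Qv,$$
and put $x(T)=x^q$. Then $\dot x=v$ almost everywhere, $\|v\|\le2R$ and $\|w\|\le3R$. On $[t_k,t_{k+1}[$, both $\|w-u^k\|$ and $\|x+v-s^k\|$ are at most $2R\gamma_p$.

The function
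$$\varphi(a)=\sup_{\|s\|\le R}\big(\langle a|s\rangle-g(s)\big)$$
is convex and $R$-Lipschitz. It satisfies $\varphi(u^k)=\langle u^k|s^k\rangle-g(s^k)$ for $k\le q$. Hence, whenever $\|a\|\le3R$,
$$
\varphi(w)-\varphi(a)\le\langle u^k-a|s^k\rangle+2R^2\gamma_p\le\langle w-a|x+v\rangle+16R^2\gamma_p.\tag{3.2}
$$

*Step 2: one time scale.* Fix $\lambda\in[1,e^\Lambda]$, so that $\lambda\gamma_p\le e^{-\Lambda}$. Almost everywhere,
$$
\begin{aligned}
\tfrac{d}{dt}\varphi(w_\lambda)&\le\lambda\big(\varphi(w)-\varphi(w_\lambda)\big)&&\text{[by convexity]}\\
&\le\langle\dot w_\lambda|x+v\rangle+16R^2e^{-\Lambda}.&&\text{[by (3.2)]}
\end{aligned}
$$
We also have
$$w_\lambda=w-\lambda^{-1}\dot w_\lambda,\qquad \dot w_\lambda=-\dot y_\lambda-Q\dot v_\lambda,\qquad\langle Q\dot v_\lambda|v\rangle=\tfrac12\tfrac d{dt}\|v_\lambda\|_Q^2+\lambda^{-1}\|\dot v_\lambda\|_Q^2.$$
Therefore the function
$$E=\varphi(w_\lambda)-\langle w_\lambda|x\rangle+\tfrac12(1+\lambda^{-1})\|v_\lambda\|_Q^2$$
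satisfies
$$
\dot E+\langle w|v\rangle\le-(1+\lambda^{-1})\langle\dot y_\lambda|\dot x\rangle+16R^2e^{-\Lambda}.\tag{3.3}
$$

*Step 3: the endpoints.* Clearly $E(0)\le V_p+2R^2/\lambda$. By Fact 1-(iii) and the Lipschitz continuity of $B$,
$$\|v(t)-v^q\|_Q+\|w(t)-u^q\|\le cR\,(T-t+\gamma_p)^{1/2}\qquad(0\le t<T).$$
Averaging this inequality and using $\gamma_p\le1/\lambda$, we get
$$\|v_\lambda(T)-v^q\|_Q+\|w_\lambda(T)-u^q\|\le cR\lambda^{-1/2}.$$
Thus $|E(T)-V_q|\le cR^2\lambda^{-1/2}$. Moreover, $\int_0^T\langle w|v\rangle dt$ differs from the sum in $\Delta$ by at most $4R^2\gamma_pT$. Integrating (3.3) now gives
$$
\Delta\le-(1+\lambda^{-1})\int_0^T\langle\dot y_\lambda|\dot x\rangle dt+cR^2\big(\lambda^{-1/2}+e^{-\Lambda}T\big).
$$

*Step 4: averaging the scales.* We may assume $\Delta\ge0$. Divide by $1+\lambda^{-1}\in[1,2]$, put $\lambda=e^r$, and integrate against $\mu$. Lemma 3.2 and the bound $\int_0^\Lambda e^{-r/2}\mu(r)dr\le4/\Lambda$ yield
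$$\tfrac12\Delta\le128R^2T\Lambda^{-2}+cR^2\big(\Lambda^{-1}+e^{-\Lambda}T\big).$$
Since $e^{-\Lambda}\le\Lambda^{-2}$, the proof is complete. ∎

### 3.3. Convergence result

**Theorem 3.4 (Weak convergence in $\operatorname{ran}Q$).** *Let $A=\partial g$, and suppose that*
$$
\sum_{k=0}^\infty\frac{\gamma_k}{\log^2(k+2)}<\infty.\tag{3.4}
$$
*Then every orbit is bounded, its weak cluster points lie in $Z$, and there is $x^\star\in Z$ with $Qx^k\rightharpoonup Qx^\star$ and $Bx^k\to Bx^\star$.*

*Proof.* The terms of (3.4) are nonincreasing, so $\gamma_k=O(k^{-1}\log^2k)$. In particular, $\sum\gamma_k^2<\infty$, and $\gamma_k\le k^{-1/2}$ for large $k$.

Set $\Lambda_j=2^j$ and $k_j=\lceil e^{4\Lambda_j}\rceil$. For large $j$, we have $\gamma_{k_j}\le e^{-2\Lambda_j}$. Also, $\log(k+2)\le9\Lambda_j$ for $k<k_{j+1}$. By (3.4), the numbers
$$\epsilon_j=\Lambda_j^{-1}+\Lambda_j^{-2}\sum_{k_j\le k<k_{j+1}}\gamma_k$$
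are summable.

Let $p=k_J$ with $J$ large, and let $q>p$. Cut $[p,q]$ at the indices $k_j$, and apply Lemma 3.3 with $\Lambda=\Lambda_j$ to the piece starting at $k_j$. Adding the results to Fact 1-(iv), we obtain, for $z\in Z$,
$$
\tfrac12\|x^q-z\|_Q^2+V_q+\sum_{k=p}^{q-1}\gamma_kD_k(z)\le\tfrac12\|x^p-z\|_Q^2+V_p+\eta_JR_q^2,\tag{3.5}
$$
where $\eta_J=c\sum_{j\ge J}\epsilon_j+2\sum_{k\ge k_J}\gamma_k^2$ tends to $0$ as $J\to\infty$.

Since $g$ is convex and $0\le g(s^k)\le D_k(0)$,
$$-V_q\le g(x^q)\le g(x^p)+\sum_{k=p}^{q-1}\gamma_kD_k(0).$$
Hence (3.5) with $z=0$ gives $\frac12\|x^q\|_Q^2\le C_J+\eta_JR_q^2$, where $C_J<\infty$ does not depend on $q$. By Fact 1-(ii), $\sup_qR_q<\infty$.

As $0\le g(s^q)\le\langle u^q|s^q\rangle$, the sequence $V_q$ is bounded. So (3.5) gives $\sum\gamma_kD_k(z)<\infty$ for every $z\in Z$. In particular, $\sum\gamma_kg(s^k)<\infty$. Fact 2-(i), applied to
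$$g(x^{k+1})\le(1-\gamma_k)g(x^k)+\gamma_kg(s^k),$$
yields $g(x^k)\to0$. By weak lower semicontinuity, every weak cluster point minimizes $g$. Lemma 2.1 completes the proof. ∎

## 4. Exactness of the relaxation conditions

In this section, $\{\gamma_k\}$ satisfies Assumption 2, and $Q\neq0$ is a fixed metric with $\dim\ker Q=\infty$. Choose $\mathbf e\perp\ker Q$ with $\|\mathbf e\|_Q=1$. Define
$$
\alpha=\frac1{1-\gamma_0},\qquad W_0=1,\qquad W_{k+1}=\frac{W_k}{1-\gamma_k},\qquad h_k=W_{k+1}-W_k=\gamma_kW_{k+1}.
$$
Then $W_k\to\infty$, $W_{k+1}\le\alpha W_k$ and $h_{k+1}\le\alpha h_k$. The relaxation step of (1.1) becomes
$$W_kx^k=x^0+\sum_{i<k}h_is^i.\tag{4.1}$$

We shall use the following *sign rule*. If $d_n\ge0$ is bounded and $\sum d_n=\infty$, there are signs $\sigma_n$ for which the partial sums of $\sum\sigma_nd_n$ are bounded and do not converge. Indeed, add terms until the sum exceeds $1$, subtract until it is negative, and repeat.

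### 4.1. Prescribing an orbit

The next lemma turns motion in $\ker Q$ into a prescribed drift along $\mathbf e$.

**Lemma 4.1.** *Let $B_0$ be linear and $1$-cocoercive on a separable Hilbert space $\mathcal K$. Let $\{a_k\}\subset\mathcal K$ be bounded with $a_0=0$, and put*
$$m_{kj}=\frac1{W_k}\sum_{i<k}h_i\langle B_0a_i|a_j-a_k\rangle .$$
*Let $\{r_k\},\{b_k\}$ be bounded real sequences with $r_0=b_0=0$ and $r_{k+1}=r_k+\gamma_k(b_k-r_k)$. Suppose that $\{r_k\}$ does not converge and that, for some $C>0$,*
$$|b_k-r_k|\,|b_j-b_k|\le Cm_{kj}\qquad\text{for all }j,k.\tag{4.2}$$
*Then, for every $\beta>0$, there are a bounded closed convex set $\Omega$, a linear $\beta^{-1}$-cocoercive operator $B$ and a point $x^0\in\Omega$ with the following property. For $A=N_\Omega$, the orbit from $x^0$ is unique, and $\{Qx^k\}$ does not converge weakly. If $B_0$ is self-adjoint, so is $B$.*

*Proof.* Rescaling $r_k$ and $b_k$, we may take $C=\beta$. Embed $\mathcal K\oplus\ell^2$ isometrically in $\ker Q$, and let $\mathbf n_{-1},\mathbf n_0,\mathbf n_1,\dots$ be an orthonormal basis of the second summand. Put $B=\beta(B_0\oplus I)$ on this subspace and $B=0$ on its orthogonal complement.

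Choose a strictly decreasing sequence $\delta_j>0$ with $\delta_j\le h_j$ and $\sum_j h_j\delta_j\le1$. Define
$$
x^0=\mathbf n_{-1}-\sum_{j\ge0}\delta_j\mathbf n_j,\qquad s^k=a_k+\mathbf n_k+b_k\mathbf e,\qquad\Omega=\overline{\operatorname{conv}}\{x^0,s^0,s^1,\dots\},
$$
and let $x^k$ be given by (4.1). Then $Qx^k=r_kQ\mathbf e$, which does not converge weakly.

It remains to show that $s^k$ is the only solution of the $k$-th subproblem. That subproblem minimizes the convex function $\langle Bx^k|\cdot\rangle+\frac12\|\cdot-x^k\|_Q^2$ over $\Omega$. The gradient of this function at $s^k$ is $G^k=Bx^k+Q(s^k-x^k)$. For $j\ne k$,
$$
\langle G^k|s^j-s^k\rangle=\beta m_{kj}+(b_k-r_k)(b_j-b_k)+\frac\beta{W_k}\big(h_j\mathbf 1_{j<k}+\delta_k-\delta_j\big)\ge\frac{\beta(\delta_k-\delta_{k+1})}{W_k}.
$$
Using (4.2) with $j=0$, we also get
$$
\langle G^k|x^0-s^k\rangle\ge\frac\beta{W_k}\Big(1-\sum_{j<k}h_j\delta_j+\sum_j\delta_j^2+\delta_k\Big)\ge\frac{\beta\delta_k}{W_k}.
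$$
The generators of $\Omega$ form a bounded set. Hence, for some $\eta_k>0$, they all satisfy $\langle G^k|s-s^k\rangle\ge\eta_k\|s-s^k\|$. This inequality defines a closed convex set, so it holds on $\Omega$. Thus $s^k$ is the unique minimizer. ∎

By Remark 1, the problems constructed in this way satisfy Assumption 1.

### 4.2. The gradient case

**Theorem 4.2.** *If $\sum\gamma_k^2=\infty$, the conclusion of Lemma 4.1 holds with $B$ the gradient of a convex quadratic function.*

*Proof.* Let $B_0=I$ on a space with orthonormal basis $\mathbf f_1,\mathbf f_2,\dots$, and put $\mathbf f_0=a_0=0$. For $k\ge1$, set
$$a_k=\mathbf f_k-\theta_k\mathbf f_{k-1},\qquad\theta_k=\tfrac12\min\{h_k/h_{k-1},\,h_{k-1}/h_k\}.$$
Let $k\ge2$ and $X_k=\sum_{i<k}h_ia_i$. For $1\le i<k$, the $\mathbf f_i$-coordinate of $X_k$ lies in $[h_i/2,h_i]$. It equals $h_{k-1}$ for $i=k-1$, and all later coordinates vanish.

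It follows that $\langle X_k|a_j\rangle\ge0$ for $j\ne k$, whereas
$$\langle X_k|a_k\rangle=-\theta_kh_{k-1}\le-\frac{h_k}{2\alpha^2}.$$
Hence $m_{kj}\ge\gamma_k/(2\alpha^2)$ for $k\geq2$ and $j\ne k$. For $k\le1$, we have $m_{kj}=0$.

Set $b_k=r_k=0$ for $k\le1$, and $b_k=r_k+\sigma_k\gamma_k$ for $k\ge2$. Then $r_{k+1}-r_k=\sigma_k\gamma_k^2$ for $k\geq 2$. The sign rule makes $\{r_k\}$ bounded and nonconvergent, and (4.2) follows. ∎

### 4.3. The cocoercive case

Without symmetry, the margins $m_{kj}$ can be much larger. Over a stretch of $N$ iterations, they can have order $1/\log^2N$.

**Lemma 4.3.** *Let $0=\tau_0<\dots<\tau_N=1$, $\pi_i=\tau_{i+1}-\tau_i$ and $L=1+\lceil\log_2N\rceil$. There are a Euclidean space $\mathcal E$, a linear $1$-cocoercive operator $B_{\mathcal E}$ on it, and vectors $a_0,\dots,a_{N-1}$ of norm at most $1$ such that*
$$
128L^2\sum_{i<k}\pi_i\langle B_{\mathcal E}a_i|a_j\rangle\ \ge\ -\tau_k(1-\tau_k)+\tau_k|\tau_j-\tau_k|\tag{4.3}
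$$
*for $0\le j<N$ and $0\le k\le N$. Equality holds when $j=k$.*

*Proof.* *Step 1: a matrix satisfying (4.3).* For each $n=0,\dots,L-1$, partition $\{0,\dots,N-1\}$ into consecutive groups of size $2^n$, the last one possibly shorter. Let $\mathcal D$ be the family of all these groups, with groups from different levels counted separately. Define
$$\chi_i=(\mathbf 1_{i\in I})_{I\in\mathcal D}\in\mathbb R^{\mathcal D},\qquad\ell_{ij}=\langle\chi_i|\chi_j\rangle/L.$$
Then $\ell_{jj}=1$, and $\ell_{ij}\geq 0$ is nonincreasing in $i\ge j$.

Let $\phi_0=0$ and $\phi_{k+1}=\phi_k+\pi_k(1+\tau_k/\tau_{k+1})$. Then $\pi_k\le\phi_{k+1}-\phi_k\le2\pi_k$. Induction on $k$ gives $\sum_{i<k}\pi_i(\phi_k-\phi_i)=\tau_k^2$. Define
$$M_{ij}=(3+\ell_{ij})\mathbf 1_{j\le i}-1+\phi_j-\phi_i.$$
It follows that
$$
\sum_{i<k}\pi_iM_{ij}=-\tau_k(1-\tau_k)+\tau_k(\phi_j-\phi_k)+\sum_{j\le i<k}\pi_i(3+\ell_{ij}).
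$$
The last two terms vanish for $j=k$. For $j>k$, their sum is at least $\tau_k(\tau_j-\tau_k)$. For $j<k$, it is at least $(3-2\tau_k)(\tau_k-\tau_j)\ge\tau_k(\tau_k-\tau_j)$. It therefore suffices to arrange that
$$\langle B_{\mathcal E}a_i|a_j\rangle=\frac{M_{ij}}{128L^2}.\tag{4.4}$$

*Step 2: factorization.* By taking successive differences, write the column $i\mapsto M_{ij}$ as a linear combination of indicators of tails $\{l,\dots,N-1\}$. The absolute values of the coefficients sum to at most $8$. Indeed, the triangular term contributes at most $5$, the constant $\phi_j-1$ at most $1$, and $-\phi_i$ at most $2$.

Each tail is a disjoint union of at most $L$ members of $\mathcal D$. Its indicator thus has the form $i\mapsto\langle\chi_i|\xi\rangle$ with $\|\xi\|\le\sqrt L$. Consequently,
$$M_{ij}=\langle\chi_i|\xi_j\rangle\qquad\text{with }\|\xi_j\|\le8\sqrt L.$$

*Step 3: cocoercivity.* For real numbers $\theta_i$, put $\chi=\sum\theta_i\chi_i$ and $\xi=\sum\theta_i\xi_i$. Symmetrizing $M$, we find
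$$
\langle\chi|\xi\rangle=\frac{\|\chi\|^2}{2L}+\frac12\Big(\sum_i\theta_i\Big)^2+2\sum_i\theta_i^2.\tag{4.5}
$$
In particular, the vectors $\xi_i$ are linearly independent. Let $\mathcal E$ be their span, with orthogonal projector $P_{\mathcal E}$, and define
$$B_{\mathcal E}\xi_i=\frac{P_{\mathcal E}\chi_i}{2L},\qquad a_i=\frac{\xi_i}{8\sqrt L}.$$
By (4.5), $\langle B_{\mathcal E}\xi|\xi\rangle\ge\|\chi\|^2/(4L^2)\ge\|B_{\mathcal E}\xi\|^2$. Identity (4.4) holds by construction. ∎

**Theorem 4.4 (Necessity of (3.4)).** *Suppose that $\sum_k\gamma_k/\log^2(k+2)=\infty$. For every $\beta>0$, there are a bounded closed convex set $\Omega$, a linear $\beta^{-1}$-cocoercive operator $B$ and a point $x^0\in\Omega$ such that, for $A=N_\Omega$, the orbit from $x^0$ is unique and $\{Qx^k\}$ does not converge weakly.*

*Proof.* We verify the hypotheses of Lemma 4.1. The positive constants $C_1,\dots,C_4$ below depend only on $\alpha$.

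*Step 1: episodes.* Let $p_0=1$, and let $p_{n+1}$ be the first index with $W_{p_{n+1}}\ge\alpha^4W_{p_n}$. Then $W_{p_{n+1}}\le\alpha^5W_{p_n}$. Call $I_n=\{p_n,\dots,p_{n+1}-1\}$ the $n$-th episode, and set
$$
H_n=W_{p_{n+1}}-W_{p_n},\qquad L_n=1+\lceil\log_2|I_n|\rceil,\qquad\tau_k=\frac{W_k-W_{p_n}}{H_n}\quad(k\in I_n).
$$
From $\gamma_k\le\log(W_{k+1}/W_k)\le\alpha\gamma_k$, we obtain
$$
\sum_{k\in I_n}\gamma_k\le5\log\alpha,\qquad\sum_{k\in I_n}\gamma_k\tau_k(1-\tau_k)\ge C_1.\tag{4.6}
$$
For the second bound, keep only the indices with $\alpha\le W_k/W_{p_n}<\alpha^3$. Their $\gamma_k$ sum to at least $\alpha^{-1}\log\alpha$, and they satisfy $\min\{\tau_k,1-\tau_k\}\ge(\alpha-1)\alpha^{-5}$.

Since $L_n\le c\log(p_{n+1}+2)$, the first bound gives
$$\sum_{k\in I_{n+1}}\frac{\gamma_k}{\log^2(k+2)}\le \frac{C_2}{L_n^2}.$$
Therefore
$$\sum_nL_n^{-2}=\infty.\tag{4.7}$$

*Step 2: the kernel component.* For each $n$, apply Lemma 4.3 to the points $\{\tau_k\}_{k\in I_n}\cup\{1\}$, whose increments are $h_k/H_n$. Label the resulting vectors $a_k$, $k\in I_n$, and put $a_0=0$. Let $\mathcal K$ and $B_0$ be the orthogonal sums of the resulting spaces and operators.

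Fix $k\in I_n$ and $j\notin I_n$. The sum $\sum_{i<k}h_i\langle B_0a_i|a_j\rangle$ is zero if $j=0$ or if $j$ belongs to a later episode. If $j$ belongs to an earlier episode, the sum is nonnegative by the case $k=N$ of (4.3).

Using (4.3) within $I_n$, together with $H_n/W_k\ge1-\alpha^{-4}$, we conclude that
$$
m_{kj}\ge\frac{C_3}{L_n^2}\times\begin{cases}\tau_k|\tau_j-\tau_k|,&j\in I_n,\\ \tau_k(1-\tau_k),&j\notin I_n.\end{cases}\tag{4.8}
$$

*Step 3: the drift.* Let $r_0=b_0=0$ and $r_{k+1}=r_k+\gamma_k(b_k-r_k)$, where
$$b_k=r_k+\sigma_nL_n^{-2}\tau_k(1-\tau_k)\qquad(k\in I_n).$$
During episode $n$, the sequence $r_k$ moves monotonically in the direction $\sigma_n$. By (4.6), it travels a distance between $C_1L_n^{-2}$ and $5\log\alpha$. By (4.7) and the sign rule, we can make $\{r_k\}$ bounded and nonconvergent. Then $\{b_k\}$ is bounded as well.

For $i\in I_n$, we have $\gamma_i\le\alpha^5h_i/H_n$. Hence $|b_j-b_k|\le C_4|\tau_j-\tau_k|$ for $j,k\in I_n$, and the first line of (4.8) gives (4.2) within an episode. The second line and the boundedness of $\{b_k\}$ give (4.2) for $j\notin I_n$. For $k=0$, both sides of (4.2) vanish. Lemma 4.1 now applies. ∎

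### 4.4. General monotone operators

**Proposition 4.5.** *There are $A,B$ satisfying Assumption 1 and a point $x^0\in\operatorname{dom}A$ such that (1.2) fails for every orbit from $x^0$ and every sequence $\gamma_k\in\,]0,1[$.*

*Proof.* Identify a plane in $\ker Q$ with $\mathbb C$, and let $\Pi$ be the orthogonal projector onto it. Put
$$
\Omega=\{\zeta+r\mathbf e:\ \zeta\in\mathbb C,\ |\zeta|^2\le r\le1\},\qquad A=N_\Omega+Q+\tfrac{\mathrm i}4\Pi,\qquad B=\tfrac{1-\mathrm i}2\Pi.
$$
Then $A$ is maximally monotone with bounded domain, and $B$ is $1$-cocoercive. Testing against $0\in\Omega$ shows that a zero $\zeta+r\mathbf e$ satisfies $r^2+\frac12|\zeta|^2\le0$. Thus $Z=\{0\}$.

Write $x^k=\zeta_k+r_k\mathbf e$ and $s^k=a_k+b_k\mathbf e$, and start from $\zeta_0=r_0=1$. The two constraints defining $\Omega$ satisfy Slater's condition in $\mathbb C\times\mathbb R$. So the subproblem has multipliers $\rho_k,\rho_k'\ge0$ with
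$$
\big(\tfrac{\mathrm i}4+2\rho_k\big)a_k+\tfrac{1-\mathrm i}2\zeta_k=0,\qquad\rho_k-\rho_k'=2b_k-r_k,\qquad\rho_k'(1-b_k)=0.
$$
Hence $\zeta_{k+1}=(1-\gamma_k+\gamma_k\omega_k)\zeta_k$, where $\omega_k=2(\mathrm i-1)/(8\rho_k+\mathrm i)$. As $\operatorname{Im}\omega_k>0$, no $\zeta_k$ vanishes.

Suppose that (1.2) holds. Then $r_k\to0$, and $\zeta_k\to0$ because $x^k\in\Omega$. Testing the subproblem against $0$ gives $2b_k^2\le|\zeta_k|+r_k\to0$. So $\rho_k\to0$ and $\omega_k\to2+2\mathrm i$. Eventually $|\zeta_{k+1}|\ge|\zeta_k|>0$, which is a contradiction. ∎

## 5. Application to a hybrid splitting algorithm

**Example 1 (Conditional gradient and proximal blocks).** Let $\mathcal H=\mathcal U\times\mathcal V$ and $x=(a,b)$. Let $\Omega\subset\mathcal U$ be nonempty, bounded, closed and convex, and let $h$ be proper, lower semicontinuous and convex on $\mathcal V$. For a cocoercive operator $B=(B_1,B_2)$ and $\tau>0$, consider
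$$
\left\lfloor\begin{array}{l}
\tilde a^k\in\operatorname{Argmin}_{a\in\Omega}\langle B_1x^k|a\rangle,\\
\tilde b^k=\operatorname{prox}_{\tau h}(b^k-\tau B_2x^k),\\
x^{k+1}=(1-\gamma_k)x^k+\gamma_k(\tilde a^k,\tilde b^k).
\end{array}\right.\tag{5.1}
$$
This is (1.1) with
$$A=\begin{bmatrix}N_\Omega&0\\0&\partial h\end{bmatrix},\qquad Q=\begin{bmatrix}0&0\\0&\tau^{-1}I\end{bmatrix}.$$
The range condition would force $B_1=0$.

**Proposition 5.1.** *Suppose that $\operatorname{zer}(A+B)\ne\emptyset$, $x^0\in\operatorname{dom}A$, and $\{\gamma_k\}$ satisfies Assumption 2 with $\gamma_k=O(k^{-1}\log^\theta k)$ for some $\theta<1$. Then, for every $\tau>0$, there is a zero $x^\star=(a^\star,b^\star)$ such that $b^k\rightharpoonup b^\star$ and $Bx^k\to Bx^\star$.*

*Proof.* Assumption 1 holds by Remark 1, and (3.4) is satisfied. Apply Theorem 3.4. ∎

Thus the proximal block converges weakly even when solutions are not unique, however the linear minimization oracle breaks ties.

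## 6. Conclusions

We determined when under-relaxation can replace the range condition of the degenerate G-FBS theory. For a subdifferential and a cocoercive operator, the threshold is the convergence of $\sum\gamma_k/\log^2(k+2)$. Parameters of order $1/k$ meet it, while parameters of order $(\log k)/k$ do not.

The counterexamples of Theorems 4.2 and 4.4 use an infinite-dimensional kernel and a constraint that couples the kernel to its complement. The exact thresholds for finite-dimensional kernels, and for separable problems such as (5.1), remain open.
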